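# Model Collapse of Markov Language Models under a Fixed Token Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what happens to an n-gram model, or any finite-state Markov language model, that is repeatedly refitted to a fixed number of its own tokens. Existing finite-corpus theory treats one context with a prescribed sample size, whereas in generated text the model decides how often each context is seen. For corpora of $n$ tokens made of long sequences, we prove that the model becomes deterministic and that all prompts lead into the same repeating loop. We identify the limiting law of the final model, which differs from the product of the known single-context laws. We also find the limiting mean collapse time of every context and give two-sided bounds for the whole model. For a fixed Markov source and context length $r$, collapse takes $n\exp(-rH_2/2)$ generations up to factors polynomial in $r$, where $H_2$ is the Rényi entropy rate of order two. When real data or smoothing is added, the equilibrium is a product of Dirichlet laws tilted by a spanning-tree polynomial. The results follow from showing that the bias of the count estimator is a Doob transform by this polynomial.

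## 1 Introduction

Generative models trained on their predecessors' output lose diversity, a phenomenon known as model collapse (Shumailov et al., 2024). For language, its standard explanation is Wright–Fisher drift: a next-token distribution that is repeatedly re-estimated from its own samples ends at a point mass. This explanation (i) follows one context at a time and (ii) holds the number of observations of that context fixed. In autoregressive generation, the estimate at one context changes the amount of data at all the others. We analyze the coupled process and show that the coupling changes both its endpoint and its speed.

We describe a model by a finite directed multigraph. Its vertex set $\mathcal S$, of size $S$, is the set of contexts. An edge $e\in\mathcal E$ is a token that can follow the context $e^-$, and $e^+$ is the resulting context. Write $\mathcal E_s$ for the edges leaving $s$. A *kernel* $P=(P_e)$ assigns to each $s$ a probability vector $P_s$ on $\mathcal E_s$, called its row. We also write $P$ for the induced $S\times S$ transition matrix. A unigram model has one vertex. In an n-gram model with context length $r$, the vertices are words of $r$ tokens.

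**Recursive training:** In generation $t$, the kernel $P^{(t)}$ generates $K$ sequences of $T$ tokens, each from a starting context called its prompt. The token budget is $n=KT$. Let $N_e$ count the uses of edge $e$, and let $A_e\ge0$ be additional counts from real data or smoothing. With $N_s=\sum_{e\in\mathcal E_s}N_e$ and $A_s=\sum_{e\in\mathcal E_s}A_e$, the next kernel is
$$
P^{(t+1)}_e=\frac{N_e+A_e}{N_s+A_s},\qquad e\in\mathcal E_s. \tag{1.1}
$$
A row with $N_s+A_s=0$ is left unchanged. Training is *fully synthetic* if $A\equiv0$.

The random denominator in (1.1) creates a bias of order $1/n$. This is negligible in one generation. Collapse takes order $n$ generations, however, and over that horizon the bias matters as much as the sampling noise. Our contributions come from computing its effect.

- **The law of the collapsed model.** Draw one next token independently for each context. Keep the outcome only if it contains exactly one loop, and weight it by the length of that loop. Theorem 1 shows that this is the limiting law of the final model, for any choice of prompts. (See Section 3.2.)

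- **The collapse time.** Theorem 2 gives the limiting mean collapse time of each context exactly. It bounds the time for the whole model on both sides in terms of the number of loops closed in one corpus. Proposition 1 deduces that this time decreases exponentially with context length and identifies the exponent. (See Sections 3.2 and 3.4.)

- **The equilibrium with real data.** Theorem 3 gives the joint equilibrium law of all rows when a bounded amount of real data is mixed with a growing synthetic corpus. Proposition 2 shows that n-gram frequencies remain unbiased and bounds the divergence from the source. (See Sections 3.3 and 3.4.)

Section 2 places the questions in the literature, Section 3 states the answers, and Section 4 evaluates them in two examples. Section 5 discusses their scope. Complete proofs are in the appendices.

## 2 Related Work

Shumailov et al. (2024) and Alemohammad et al. (2024) document the degradation caused by recursive training. Bertrand et al. (2024) and Gerstgrasser et al. (2024) give conditions under which real data stabilizes it, and Borkar (2025) studies its asymptotics. Fu et al. (2021) analyze repetition loops in a fixed Markov generator, without retraining.

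Three papers are closest to ours. Seddik et al. (2024) fix one context and give it $n$ samples per generation. They show that each token takes over with its initial probability, and they bound the mean collapse time between orders $n$ and $n^2$. They explicitly leave simultaneous collapse of all contexts to future work. Suresh et al. (2025) obtain sharp forgetting rates for discrete distributions. They also run n-gram experiments with a fixed token budget, noting that their theory covers only unigrams. Riis (2026, Theorem 1) treats finite corpora for unigrams and infinite corpora for general n-grams. In the latter case the fixed points form a polytope whose extreme points are loops. That result does not say whether a finite corpus selects a loop, which one, or when.

We use several classical facts about a single Wright–Fisher population: its mean fixation time (Littler, 1975), its behavior conditioned on fixation, and its Dirichlet equilibrium under mutation (Ewens, 2004). Reali and Griffiths (2010) connect that equilibrium to iterated language learning. We also use the matrix-tree and Markov chain tree theorems (Chaiken, 1982; Anantharam and Tsoucas, 1989) and the circulation weights of a Markov chain (Jiang et al., 2004).

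One fully synthetic generation is a model-based bootstrap step. We write its error as a martingale divided by a visit count, with uncorrelated martingales in different rows. This representation appears in the bootstrap analysis of Su et al. (2026) and underlies classical Markov chain inference (Billingsley, 1961). Those works establish the first-order Gaussian limit, and we need the next term. For coin flips, that term is the streak-selection bias of Miller and Sanjurjo (2018).

**Open problems.** For Markov language models with a fixed token budget, this literature leaves three questions. **(i)** Do all contexts collapse, and what is the law of the final model? **(ii)** How long does this take, and how does the answer depend on context length? **(iii)** What equilibrium replaces collapse when real data is retained? We answer them for a fixed model in the limit of long sequences.

## 3 Main Theoretical Results

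A *rule* $f$ chooses one edge $f(s)\in\mathcal E_s$ at every context, and we identify it with a deterministic kernel. A *loop* $c$ is a directed cycle that visits no context twice, and $|c|$ is its length. Put
$$
P(f)=\prod_sP_{f(s)},\qquad P(c)=\prod_{e\in c}P_e .
$$
Let $\mathcal U$ be the set of rules containing exactly one loop, denoted $c(f)$. Under such a rule, every prompt eventually leads into $c(f)$.

For $B\subseteq\mathcal S$, let $D_B(P)$ be the determinant of $I-P$ with the rows and columns in $B$ deleted. The empty determinant is $1$. We write $D_c$ when $B$ is the vertex set of $c$. Define
$$
Z_s=D_{\{s\}},\qquad Z=\sum_sZ_s .
$$
The polynomial $Z$ is the total weight of rooted spanning trees. When $Z>0$, the kernel has the unique stationary law $\pi_s=Z_s/Z$, and we define
$$
w_c=\frac{P(c)D_c}{Z},\qquad Y=\sum_cw_c . \tag{3.1}
$$

These quantities have a direct meaning. Run an irreducible chain and erase each loop as soon as it closes. The number of erasures of $c$ per step converges almost surely to $w_c$ (Jiang et al., 2004, Theorem 1.3.3). Thus $Y$ is the number of loops closed per token.

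### 3.1 Assumptions

The first assumption excludes reducible and already collapsed models. Periodic models are allowed.

**Assumption 1 (Initial Model).** The graph is strongly connected, some context has at least two outgoing edges, and $P^{(0)}_e>0$ for every edge.

The second permits fixed prompts, prompts from real text, and prompts taken from earlier generations.

**Assumption 2 (Prompts).** The prompts of a generation are chosen at its start by an arbitrary, possibly randomized, function of the past. Given the past and the prompts, the $K$ sequences are independent Markov chains with the current kernel.

The third specifies the limit. It includes both one long stream and many sequences.

**Assumption 3 (Long Sequences).** The graph and $P^{(0)}$ are fixed and $T\to\infty$. The number $K\ge1$ and the choice of prompts may depend arbitrarily on $T$.

### 3.2 Collapse under Fully Synthetic Training

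Call a context *active* if its row is not a point mass. Under fully synthetic training, an inactive row never changes. Let $\tau_s\le\infty$ be the first generation in which $s$ is inactive, and let $\tau=\max_s\tau_s$. When $\tau<\infty$, let $F$ be the rule $P^{(\tau)}$. In the next two theorems, $P=P^{(0)}$, and all derived quantities are evaluated at this kernel.

**Theorem 1 (Law of the Collapsed Model).** *Under Assumptions 1–3 and fully synthetic training, $\mathbb P(\tau<\infty,\ F\in\mathcal U)\to1$. For each $f\in\mathcal U$,*
$$
\mathbb P(\tau<\infty,\ F=f)\longrightarrow\frac{|c(f)|\,P(f)}{Z}. \tag{3.2}
$$
*In particular, the final loop equals $c$ with limiting probability $|c|w_c$.*

*Proof sketch.* Appendix A contains the lemmas, and Appendix B completes the proof.

**Step 1 (The bias).** To leading order, row $s$ has the covariance of a multinomial frequency vector based on $n\pi_s$ samples. Its bias is this covariance applied to the gradient of $-\log\pi_s$ in row $s$. Since $\pi_s=Z_s/Z$ and $Z_s$ does not involve row $s$, that gradient equals the gradient of $\log Z$. One function therefore governs the bias of all rows.

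**Step 2 (Approximate martingales).** If $\psi$ is affine in each row separately, it follows that $\psi/Z$ is a martingale up to an error $o(1/n)$ per generation. The right side of (3.2) has this form, and at a deterministic kernel it is the indicator of $f$.

**Step 3 (Rare contexts).** The expansion fails if the chain nearly splits into two closed classes or an active context becomes very rare. The approximate martingale $1/Z$ makes the first event unlikely. For the second, we show that the drift of $-\log\pi_s$ is at most a constant times the speed at which row $s$ evolves. With high probability, the row collapses before its context becomes very rare. ∎

Independent Wright–Fisher populations would give the law $P(f)$ on all rules. Theorem 1 removes every rule with several loops and favors long loops among the rest. It also specifies which extreme point of the polytope of Riis (2026) is selected.

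For the collapse time, define
$$
U(P_s)=-2\sum_{e\in\mathcal E_s}(1-P_e)\log(1-P_e)\in[0,2],
\qquad
\kappa=1-\max_cP(c).
$$
Assumption 1 implies $\kappa>0$.

**Theorem 2 (Collapse Time).** *Under the conditions of Theorem 1, let $(\theta_s)$ be any subsequential limit in distribution of $(\tau_s/n)$ in $[0,\infty]^{\mathcal S}$, and put $\theta=\max_s\theta_s$. Then*
$$
\mathbb E\theta_s=\pi_sU(P_s)\qquad\text{for every }s, \tag{3.3}
$$
*and*
$$
\frac{\kappa Y}{3\log\!\big(6S^2/(\kappa Z)\big)}
\le\mathbb E\theta\le
\min\{2,\ 3Y\log(1+2S)\}. \tag{3.4}
$$

The proof is in Appendix C. Equation (3.3) is the mean fixation time of a Wright–Fisher population of size $n\pi_s$, measured in units of $n$. It holds even though the actual number of visits to $s$ changes by a non-negligible factor along the way.

The whole model follows a different scale. When $1/\kappa$ is bounded and $1/Z$ is at most polynomial in $S$, (3.4) determines that scale as $nY$ up to a logarithm of $S$.

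### 3.3 Equilibrium with Real Data

Now let the vector $(A_e)$ be drawn independently in each generation from a fixed law with bounded support and means $\alpha_e$. This covers a retained real corpus, fresh real samples, and additive smoothing. Put $\alpha_s=\sum_{e\in\mathcal E_s}\alpha_e$ and $\bar P_e=\alpha_e/\alpha_{e^-}$. Let $\mathrm{Dir}$ be the law on kernels with independent rows, where row $s$ is Dirichlet with parameters $(2\alpha_e)_{e\in\mathcal E_s}$.

**Theorem 3 (Equilibrium Law).** *Suppose Assumptions 1–3 hold and $\alpha_e>1/2$ for every edge. For each $u>0$, the kernel $P^{(\lfloor un\rfloor)}$ converges in distribution to a random kernel $\xi_u$, whose law does not depend on $K$ or the prompts. As $u\to\infty$, the law of $\xi_u$ converges weakly to*
$$
\nu(dP)=\frac{Z(P)}{Z(\bar P)}\,\mathrm{Dir}(dP). \tag{3.5}
$$

The proof is in Appendix D. The condition on $\alpha$ holds for add-one smoothing, and for any retained corpus in which every edge occurs.

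### 3.4 Applications to Context Length and Real Data

We first hold the source fixed and vary the context length. Let $Q$ be a transition matrix with positive entries on $V\ge2$ tokens. Take the contexts to be all words of length $r$, and let $P^{(0)}$ draw the next token from $Q$ given the last token. All these models initially describe the same source. Let $\beta<1$ be the spectral radius of the matrix with entries $Q_{ab}^2$, so that $H_2=-\log\beta$ is the Rényi entropy rate of order two.

**Proposition 1 (Longer Contexts Collapse Faster).** *There is a constant $C_Q$ such that, for every $r\ge1$, the limit $\theta$ in Theorem 2 satisfies*
$$
C_Q^{-1}r^{-2}\beta^{r/2}\le\mathbb E\theta\le C_Qr^3\beta^{r/2}.
$$

Next we describe text generated from the equilibrium.

**Proposition 2 (Accuracy at Equilibrium).** *For every bounded measurable function $g$ of row $s$,*
$$
\mathbb E_\nu[\pi_s(P)g(P_s)]=\pi_s(\bar P)\,\mathbb E_{\mathrm{Dir}}g(P_s). \tag{3.6}
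$$
*Suppose each generation receives $m$ consecutive transitions of a stationary source $P^\star$, with $m\pi_s(P^\star)P^\star_e>1/2$ for all $s$ and $e\in\mathcal E_s$. Then $\mathbb E_\nu[\pi_s(P)P_e]=\pi_s(P^\star)P_e^\star$, and*
$$
\mathbb E_\nu\sum_s\pi_s(P)\,\mathrm{KL}(P_s\|P^\star_s)\le\frac{|\mathcal E|-S}{2m}.
$$

The bound is the number of free parameters divided by $2m$. It holds although the real fraction of the corpus tends to zero. Both propositions are proved in Appendix E.

## 4 Worked Examples

**Two tokens.** Consider a bigram model that switches from $0$ to $1$ with probability $a$ and from $1$ to $0$ with probability $b$. Here $Z=a+b$. The table evaluates Theorem 1 and compares it with independent collapse of the two contexts. The numerical columns use $a=b=0.01$.

| Final behavior | Theorem 1 | Value | Independent contexts |
|---|---|---|---|
| Every prompt leads to $000\cdots$ | $(1-a)b/(a+b)$ | $0.495$ | $0.0099$ |
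| Every prompt leads to $111\cdots$ | $a(1-b)/(a+b)$ | $0.495$ | $0.0099$ |
| The tokens alternate | $2ab/(a+b)$ | $0.010$ | $0.0001$ |
| Each prompt repeats itself | $0$ | $0$ | $0.9801$ |

The outcome that is almost certain for independent contexts has limiting probability zero. A transition with initial probability $0.01$ takes over its row with probability $0.505$.

**A uniform source.** A unigram model of $V$ equally likely tokens ends by repeating one token, and $\mathbb E\theta\to2$ as $V\to\infty$. For a bigram model of the same source, $Z=1$ and $D_c=|c|/V$. Its final loop has length $j$ with limiting probability
$$
\frac jV\prod_{i=0}^{j-1}\Big(1-\frac iV\Big).
$$
The loop therefore has length of order $\sqrt V$, and $Y\asymp V^{-1/2}$. Each context has $\mathbb E\theta_s\sim2/V$, while $\mathbb E\theta$ is within a factor $O(\log V)$ of $V^{-1/2}$.

## 5 Conclusion

Under a fixed token budget, the contexts of a recursively trained Markov model are coupled through a spanning-tree polynomial. Without real data, this coupling sends all prompts into one loop with an explicit law. With real data, it tilts the Dirichlet equilibrium while leaving n-gram frequencies unbiased.

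The results have four limitations. First, the model is fixed as $T\to\infty$, and we do not quantify how long the sequences must be for a given context length. Second, Theorem 2 concerns means of limit laws, and Theorem 3 takes $T\to\infty$ before $u\to\infty$. We do not claim that these operations can be interchanged. Third, unobserved contexts keep their previous rows, and we have not analyzed back-off. Fourth, the rows have separate parameters. Sharing parameters, as neural models do, removes the row-wise affine structure that our proofs use.

## A Auxiliary Lemmas

Let $\mathcal P$ be the set of kernels, a product of simplices. All differential operators below act along directions with zero row sums. Their values therefore do not depend on how a function is extended off the affine hull of $\mathcal P$. We call a polynomial *multi-affine* if it is affine in each row separately.

### A.1 Spanning Trees and the Poisson Equation

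The matrix-tree theorem states that $D_B$ is the total weight of all ways to choose one outgoing edge at each context outside $B$ without forming a loop (Chaiken, 1982). The weight of a choice is the product of its edge probabilities. Hence $D_B$ is multi-affine, does not involve the rows in $B$, and lies in $[0,1]$.

If $1,\lambda_2,\dots,\lambda_S$ are the eigenvalues of $P$, summing principal minors gives $Z=\prod_{i\ge2}(1-\lambda_i)$. Thus $Z>0$ exactly when the eigenvalue $1$ is simple. In that case $\pi_s=Z_s/Z$ by the Markov chain tree theorem (Anantharam and Tsoucas, 1989), extended from irreducible kernels by continuity.

If $D_B>0$, the restriction $P|_{B^c}$ has spectral radius less than one, so
$$
-\log D_B=\sum_{j\ge1}\frac{\operatorname{tr}[(P|_{B^c})^j]}{j}. \tag{A.1}
$$

**Lemma 1 (Loop Identities).** *If $Z>0$, then*
$$
Zw_c=\sum_{f\in\mathcal U:\,c(f)=c}P(f),\qquad
\pi_{e^-}P_e=\sum_{c\ni e}w_c,\qquad
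\sum_c|c|w_c=1.
$$
*Moreover, $1/S\le\max_s\pi_s\le Y\le1$ and $\sum_cP(c)\le1+\log(S/Z)$.*

*Proof.* A rule whose only loop is $c$ consists of $c$ and a loop-free choice outside it. This gives the first identity. Adding $e$ to a spanning tree rooted at $e^-$ is a bijection onto the rules in $\mathcal U$ whose loop contains $e$. This gives the second. Summing it over all edges gives the third, and hence $Y\le1$. Summing it over $\mathcal E_s$ gives $\pi_s\le Y$.

Choose $s$ with $Z_s\ge Z/S$. The loops through $s$ are distinct first-return paths, so their probabilities sum to at most one. A loop $c$ avoiding $s$ contributes $|c|P(c)$ to the trace of order $|c|$ in (A.1) with $B=\{s\}$. These loops therefore have total weight at most $-\log Z_s\le\log(S/Z)$. ∎

The derivative formula in the next lemma is classical (Schweitzer, 1968).

**Lemma 2 (Poisson Equation).** *If $Z>0$, there are functions $h^s$ on $\mathcal S$, continuous in $P$, with $h^s-Ph^s=\mathbf 1_s-\pi_s$. For a direction $v$ supported on row $s'$ with zero sum,*
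$$
\partial_v\pi_s=\pi_{s'}\sum_{e\in\mathcal E_{s'}}v_eh^s(e^+). \tag{A.2}
$$
*Also,*
$$
\sum_{s'}\pi_{s'}\operatorname{Var}_{e\sim P_{s'}}h^s(e^+)\le4\|h^s\|_\infty\pi_s. \tag{A.3}
$$

*Proof.* Take $h^s=(I-P+\mathbf1\pi)^{-1}(\mathbf 1_s-\pi_s)$. The inverse exists because the eigenvalue $1$ is simple. Since $\pi h^s=0$, the function solves the equation.

Differentiating $\pi(I-P)=0$ gives $(\partial_v\pi)(I-P)=\pi\,\partial_vP$. Applying both sides to $h^s$ gives (A.2).

By stationarity, the left side of (A.3) equals
$$
\pi\big[(h^s)^2-(Ph^s)^2\big]=\pi\big[(\mathbf 1_s-\pi_s)(h^s+Ph^s)\big].
$$
Now use $\pi|\mathbf 1_s-\pi_s|\le2\pi_s$. ∎

By compactness, $b_\zeta=\sup\{\|h^s\|_\infty:s\in\mathcal S,\ Z(P)\ge\zeta\}$ is finite for $\zeta>0$.

### A.2 Expansion of One Generation

Fix $\zeta,\eta\in(0,1)$ and define the regular region
$$
\mathcal G=\{P:\ Z(P)\ge\zeta,\ \ \pi_s(P)\ge\eta\text{ for every active }s\}.
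$$
For $e,e'\in\mathcal E_s$, put $\Sigma_{ee'}=P_e\mathbf 1\{e=e'\}-P_eP_{e'}$. Define
$$
\mathcal W_s\phi=\frac12\sum_{e,e'\in\mathcal E_s}\Sigma_{ee'}\partial_e\partial_{e'}\phi,
\qquad
\Gamma_s(\phi,\psi)=\sum_{e,e'\in\mathcal E_s}\Sigma_{ee'}\,\partial_e\phi\,\partial_{e'}\psi,
$$
and
$$
L\phi=\sum_{s\text{ active}}\frac1{\pi_s}\Big[\mathcal W_s\phi+\Gamma_s(\log Z,\phi)+\sum_{e\in\mathcal E_s}(\alpha_e-\alpha_sP_e)\partial_e\phi\Big]. \tag{A.4}
$$
Since $\mathcal W_sZ=0$, the product rule shows that, when $\alpha=0$,
$$
L\Big(\frac\psi Z\Big)=\sum_{s\text{ active}}\frac{\mathcal W_s\psi}{\pi_sZ}. \tag{A.5}
$$
Thus $L$ is a Doob transform by $Z$, and $L(\psi/Z)=0$ for multi-affine $\psi$.

A *test function* is a bounded measurable function on $\mathcal P$ that agrees on $\{Z>\zeta/2\}$ with a function smooth in a neighborhood of $\{P\in\mathcal P:Z>0\}$. Expressions undefined at $Z=0$ are set to zero there.

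Constants may depend on the graph, $\zeta$, $\eta$, the law of $A$, and any test function or moment order in use. They do not depend on $P\in\mathcal G$, the prompts, $K$, or $T$. Throughout, $T$ is sufficiently large.

**Lemma 3 (One-Step Expansion).** *Condition on the current kernel $P\in\mathcal G$ and the prompts. Suppose either $A\equiv0$ or all entries of $P$ are positive. Let $P'=P+\Delta$ be the next kernel. Then $\mathbb E|\Delta|^3=O(n^{-3/2})$, and every test function satisfies*
$$
\mathbb E\phi(P')-\phi(P)=\frac{L\phi(P)}n+O\Big(\frac1{n\sqrt T}\Big). \tag{A.6}
$$
*If $A\equiv0$, then also $|\mathbb E\Delta_e|\le C\sqrt{P_e}/n$.*

*Proof.* Under either hypothesis, inactive rows do not move.

**Step 1 (Counts).** Put $M_e=N_e-P_eN_{e^-}$ and $\bar N_s=\mathbb EN_s$. Reading the sequences one after another expresses $M_e$ as a sum of $n$ martingale differences bounded by one. Thus $\mathbb EM_e=0$ and $\|M_e\|_p=O(\sqrt n)$ for each fixed $p$. For $e\in\mathcal E_s$ and $e'\in\mathcal E_{s'}$,
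$$
\mathbb E[M_eM_{e'}]=\mathbf 1\{s=s'\}\bar N_s\Sigma_{ee'}. \tag{A.7}
$$

Let $X_0^k,\dots,X_T^k$ be the contexts in sequence $k$. Summing the Poisson equation along the sequences gives
$$
N_s=n\pi_s+\sum_eM_eh^s(e^+)+B_s,
\qquad
B_s=\sum_{k=1}^K\big[h^s(X_0^k)-h^s(X_T^k)\big].
$$
The $K$ terms of $B_s$ are independent and bounded by $2b_\zeta$, so $\|B_s-\mathbb EB_s\|_p=O(\sqrt K)$. It follows that
$$
\bar N_s=n\big(\pi_s+O(1/T)\big),\qquad \|N_s-\bar N_s\|_p=O(\sqrt n). \tag{A.8}
$$
For $e\in\mathcal E_s$, (A.7) and the Cauchy–Schwarz inequality give
$$
\mathbb E[M_eN_s]=\bar N_s\sum_{e'\in\mathcal E_s}\Sigma_{ee'}h^s(e'^+)+O(\sqrt{nK}). \tag{A.9}
$$

**Step 2 (The denominator).** Let $s$ be active, so $\bar N_s\ge\eta n/2$. Define $R_s$ by
$$
\frac1{N_s+A_s}=\frac1{\bar N_s}-\frac{N_s-\bar N_s}{\bar N_s^2}+R_s, \tag{A.10}
$$
reading the left side as zero if its denominator vanishes. On the event $\{N_s\ge\bar N_s/2\}$,
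$$
R_s=-\frac{A_s}{\bar N_s^2}+\frac{(N_s+A_s-\bar N_s)^2}{\bar N_s^2(N_s+A_s)},
$$
and the $L^p$ norm of $R_s$ restricted to this event is $O(n^{-2})$. By (A.8), the complementary event has probability $O(n^{-q})$ for every fixed $q$.

The numerator of $\Delta_e$ is $M_e+A_e-A_sP_e$, and $|\Delta_e|\le1$ always. Consequently, for every fixed $p$,
$$
\Delta_e=\frac{M_e+A_e-A_sP_e}{\bar N_s}-\frac{M_e(N_s-\bar N_s)}{\bar N_s^2}+O_{L^p}(n^{-3/2}). \tag{A.11}
$$
In particular, $\|\Delta\|_p=O(n^{-1/2})$.

If $A\equiv0$, then $R_s$ is bounded on the complementary event, so $\|R_s\|_2=O(n^{-2})$. Multiply (A.10) by $M_e$ and use $\mathbb EM_e=0$ and $\|M_e\|_2\le\sqrt{nP_e}$. This gives $|\mathbb E\Delta_e|\le C\sqrt{P_e}/n$.

**Step 3 (Mean and covariance).** The direction $v=(\Sigma_{ee'})_{e'\in\mathcal E_s}$ has zero sum. Since $Z_s$ does not involve row $s$, (A.2) gives
$$
\sum_{e'}\Sigma_{ee'}h^s(e'^+)=\partial_v\log\pi_s=-\partial_v\log Z.
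$$
Combining this with (A.7)–(A.9) and (A.11), for $e\in\mathcal E_s$ and $e'\in\mathcal E_{s'}$ in active rows,
$$
\begin{aligned}
\mathbb E\Delta_e&=\frac{\alpha_e-\alpha_sP_e+\Gamma_s(\log Z,P_e)}{n\pi_s}+O\Big(\frac1{n\sqrt T}\Big),\\
\mathbb E[\Delta_e\Delta_{e'}]&=\frac{\mathbf 1\{s=s'\}\Sigma_{ee'}}{n\pi_s}+O\Big(\frac1{n\sqrt T}\Big).
\end{aligned} \tag{A.12}
$$

Finally, the remainder in the second-order Taylor expansion of $\phi$ at $P$ is at most $C|\Delta|^3$. For $|\Delta|$ below a fixed threshold, this holds because the segment from $P$ to $P'$ stays in the compact set $\{Z\ge3\zeta/4\}$. Above the threshold, it holds because the remainder is bounded. Taking expectations and using $n\ge T$ proves (A.6). ∎

### A.3 Small Transition Probabilities

From here through Appendix C, training is fully synthetic. Let $\epsilon(P)$ be the smallest positive entry of $P$. For large $T$ we have $\epsilon(P^{(t)})\ge1/n$ for all $t$, since each positive entry is either an initial entry or a ratio of counts.

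**Lemma 4 (Square-Root Drift).** *If $P\in\mathcal G$ is not deterministic and $\epsilon(P)\ge1/n$, then*
$$
\mathbb E\sum_e\sqrt{P'_e}-\sum_e\sqrt{P_e}\le\frac Cn-\frac1{Cn\sqrt{\epsilon(P)}}.
$$

*Proof.* Zero entries stay zero. For a positive entry,
$$
\sqrt{P'_e}-\sqrt{P_e}=\frac{\Delta_e}{2\sqrt{P_e}}-\frac{(\sqrt{P'_e}-\sqrt{P_e})^2}{2\sqrt{P_e}}.
$$
By Lemma 3, the first term has expectation at most $C/n$. It suffices to prove $\mathbb E(\sqrt{P'_e}-\sqrt p)^2\ge1/(Cn)$ for an edge with $P_e=p=\epsilon(P)\in[1/n,1/2]$.

This edge lies in an active row, so $\mathbb EM_e^2\ge\eta np/4$. Rosenthal's inequality bounds the fourth moment of a martingale by a constant times the sum of two terms: the second moment of its predictable quadratic variation, and the summed fourth moments of its increments (Hall and Heyde, 1980, Theorem 2.12). Hence
$$
\mathbb EM_e^4\le C(n^2p^2+np)\le2Cn^2p^2.
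$$
By the Paley–Zygmund inequality, there is a constant $a\in(0,1)$ with $\mathbb P(|M_e|\ge a\sqrt{np})\ge a$. On this event $|\Delta_e|\ge a\sqrt{p/n}$, because $N_{e^-}\le n$. Since $a\sqrt{p/n}\le p$, it follows that $|\sqrt{P'_e}-\sqrt p|\ge a/(3\sqrt n)$. ∎

### A.4 A Stopped Dynkin Formula

Take $\zeta,\eta$ small enough that $P^{(0)}\in\mathcal G$, and put
$$
\sigma=\tau\wedge\min\{t:P^{(t)}\notin\mathcal G\}.
$$
For $J\ge1$, define
$$
g_J(p)=2\sum_{j=1}^J\frac{1-p^j}{j(j+1)},\qquad \delta_J(P)=(1-\epsilon(P))^J .
$$
On $[0,1]$ we have $0\le g_J\le2$, $g_J(1)=0$, and
$$
\frac{1-p}{2}\,(pg_J)''=-(1-p^J),\qquad pg_J(p)\uparrow-2(1-p)\log(1-p). \tag{A.13}
$$
Every entry $p$ of an active row satisfies $p^J\le\delta_J(P)$.

The test function
$$
\phi_{s,J}=\pi_s\sum_{e\in\mathcal E_s}P_eg_J(P_e)
$$
takes values in $[0,2\pi_s]$. By (A.5) and (A.13),
$$
L\phi_{s,J}=-\sum_{e\in\mathcal E_s}P_e(1-P_e^J)\in[-1,\,-1+\delta_J]\quad\text{if }s\text{ is active}. \tag{A.14}
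$$
Both $\phi_{s,J}$ and $L\phi_{s,J}$ vanish if $s$ is inactive.

**Lemma 5 (Dynkin Formula).** *For large $T$, $\mathbb E\sigma\le5n$. For every test function $\phi$ and stopping time $\rho\le\sigma$,*
$$
\mathbb E\phi(P^{(\rho)})=\phi(P^{(0)})+\frac1n\mathbb E\sum_{t<\rho}L\phi(P^{(t)})+O(T^{-1/2}). \tag{A.15}
$$
*Moreover, with $C$ independent of $J$,*
$$
\frac1n\mathbb E\sum_{t<\sigma}\delta_J(P^{(t)})\le\frac C{\sqrt J}. \tag{A.16}
$$

*Proof.* First let $\rho\le\sigma$ be bounded, and put $x=\mathbb E\rho/n$. Sum Lemma 4 over $t<\rho$. Using $0\le\sum_e\sqrt{P_e}\le|\mathcal E|$ and $\delta_J\le(J\epsilon)^{-1/2}$, we obtain
$$
\frac1n\mathbb E\sum_{t<\rho}\delta_J(P^{(t)})\le\frac{C(1+x)}{\sqrt J}. \tag{A.17}
$$

Next sum (A.6) for the function $\sum_s\phi_{s,J}$, which takes values in $[0,2]$. Some context is active at each $t<\rho$, so (A.14) and (A.17) give
$$
x\le2+\frac{C(1+x)}{\sqrt J}+\frac{C_Jx}{\sqrt T}.
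$$
Choose $J$ with $C/\sqrt J\le1/4$, and then $T$ with $C_J/\sqrt T\le1/4$. This yields $x\le5$. Monotone convergence gives $\mathbb E\sigma\le5n$ and (A.16). Summing (A.6) and using dominated convergence gives (A.15). ∎

### A.5 Staying in the Regular Region

**Lemma 6 (Exit Probability).** *We have*
$$
\limsup_{T\to\infty}\mathbb P(\sigma<\tau)\le\varepsilon(\zeta,\eta):=
\frac{\zeta}{Z(P^{(0)})}+\sum_s\frac{\log(2/\pi_s(P^{(0)}))+4b_\zeta}{\log(1/\eta)}.
$$
*In particular, the bound tends to zero if first $\eta\to0$ and then $\zeta\to0$.*

*Proof.* **Step 1 (Small $Z$).** Apply (A.15) to $\phi=1/\max(Z,\zeta/2)$. By (A.5), $L\phi=0$ on $\mathcal G$. Markov's inequality gives
$$
\mathbb P\big(Z(P^{(\sigma)})<\zeta\big)\le\zeta/Z(P^{(0)})+o(1).
$$

**Step 2 (The clock of an active row).** Consider
$$
\phi=\frac1Z\sum_{f\in\mathcal U}|c(f)|P(f)\,g_J(P_{f(s)}).
$$
By Lemma 1, the weights $|c(f)|P(f)/Z$ sum to one, so $0\le\phi\le2$. The numerator is affine in each row other than $s$. For a smooth function $H$ of $p=P_{f(s)}$,
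$$
\mathcal W_s[P(f)H(p)]=P(f)\,\frac{1-p}2\,(pH)''. \tag{A.18}
$$
Thus $L\phi\le-(1-\delta_J)/\pi_s$ while $s$ is active.

Apply (A.15) at $\rho=\sigma\wedge\tau_s$, and control the terms containing $\delta_J$ by (A.16) and $\pi_s\ge\eta$. Letting $T\to\infty$ and then $J\to\infty$ gives
$$
\limsup_{T\to\infty}\frac1n\mathbb E\sum_{t<\sigma\wedge\tau_s}\frac1{\pi_s(P^{(t)})}\le2. \tag{A.19}
$$
This bound does not depend on $\eta$.

**Step 3 (Small $\pi_s$).** Take $\phi=\log(2/(\pi_s+\eta))\ge0$. Since $\pi_s=Z_s/Z$, (A.5) gives $L\pi_s=0$. By the chain rule and Lemma 2, for $P\in\mathcal G$ with $s$ active,
$$
L\phi=\frac{\sum_{s'}\pi_{s'}\operatorname{Var}_{e\sim P_{s'}}h^s(e^+)}{2(\pi_s+\eta)^2}\le\frac{2b_\zeta}{\pi_s}.
$$
Equations (A.15) and (A.19) imply
$$
\mathbb E\phi(P^{(\sigma\wedge\tau_s)})\le\log\big(2/\pi_s(P^{(0)})\big)+4b_\zeta+o(1).
$$

If $\sigma<\tau$ and $Z(P^{(\sigma)})\ge\zeta$, some context $s$ is active at time $\sigma$ with $\pi_s<\eta$. For that context, $\sigma\wedge\tau_s=\sigma$ and $\phi(P^{(\sigma)})\ge\log(1/\eta)$. Markov's inequality and a union bound complete the proof. ∎

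## B Proof of Theorem 1

Fix $f\in\mathcal U$ and put $\phi(P)=|c(f)|P(f)/Z(P)$. By Lemma 1, this is a test function with values in $[0,1]$. Its numerator is multi-affine, so (A.5) and Lemma 5 give
$$
\mathbb E\phi(P^{(\sigma)})=\phi(P^{(0)})+o(1).
$$

The time $\sigma$ is almost surely finite. On $\{\sigma=\tau\}$, the stopped kernel is the rule $F$. Since $Z=|c(f)|$ at the kernel $f$, and $P(f)=0$ at every other rule, we have $\phi(F)=\mathbf 1\{F=f\}$. Therefore
$$
\limsup_{T\to\infty}\big|\mathbb P(\tau<\infty,F=f)-\phi(P^{(0)})\big|\le\varepsilon(\zeta,\eta).
$$
Letting $\eta\to0$ and then $\zeta\to0$ proves (3.2). By Lemma 1, these limits sum to $|c|w_c$ over the rules with loop $c$, and to one over $\mathcal U$. ∎

## C Proof of Theorem 2

All limits in $T$ are along the subsequence defining $(\theta_s)$.

**Step 1 (Upper bound for one context).** Apply (A.15) to $\phi_{s,J}$ at $\sigma\wedge\tau_s$. Using (A.14) and (A.16), and letting $J\to\infty$ after $T\to\infty$, we obtain
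$$
\limsup_T\frac{\mathbb E[\sigma\wedge\tau_s]}n\le\pi_s(P^{(0)})U(P_s^{(0)}).
$$
For each $u>0$,
$$
\mathbb E\min(\tau_s/n,u)\le\frac{\mathbb E[\sigma\wedge\tau_s]}n+u\,\mathbb P(\sigma<\tau). \tag{C.1}
$$
Let $T\to\infty$, $\eta\to0$, $\zeta\to0$ and $u\to\infty$, in that order. This proves the upper bound in (3.3). Summing over $s$ gives $\mathbb E\theta\le2$.

**Step 2 (Lower bound for one context).** Put $\rho=\sigma\wedge\tau_s\wedge\lfloor un\rfloor$. Lemma 5 gives
$$
\mathbb P(\rho<\tau_s)\le\mathbb P(\sigma<\tau)+5/u.
$$
The function $\phi_{s,J}$ is at most $2$, vanishes when $s$ is inactive, and satisfies $L\phi_{s,J}\ge-1$. Hence (A.15) yields
$$
\phi_{s,J}(P^{(0)})\le\mathbb E\min(\theta_s,u)+2\varepsilon(\zeta,\eta)+10/u.
$$
Take the same limits as before, and then let $J\to\infty$. By (A.13), this completes (3.3).

**Step 3 (Upper bound for the whole model).** Define
$$
R_f=\sum_sg_J(P_{f(s)}),\qquad
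\Phi=\frac3Z\sum_{f\in\mathcal U}P(f)\log(1+R_f).
$$
By Lemma 1, $Y=Z^{-1}\sum_{f\in\mathcal U}P(f)$. Thus $0\le\Phi\le3Y\log(1+2S)$.

Equations (A.13) and (A.18), together with concavity of the logarithm, give
$$
\mathcal W_s\big[P(f)\log(1+R_f)\big]\le-P(f)\,\frac{1-P_{f(s)}^J}{1+R_f}.
$$
Suppose $P\in\mathcal G$ has $k\ge1$ active contexts. If $P(f)>0$, the inactive rows contribute nothing to $R_f$, so $R_f\le2k$. Using (A.5) and $\pi_s\le Y$,
$$
L\Phi\le-3Y\cdot\frac1{1+2k}\cdot\frac{k(1-\delta_J)}Y\le-(1-\delta_J).
$$
Lemma 5 now gives $\limsup_T\mathbb E\sigma/n\le3Y(P^{(0)})\log(1+2S)$. Applying (C.1) with $\tau$ in place of $\tau_s$ proves the upper bound in (3.4).

**Step 4 (Lower bound for the whole model).** Define
$$
\Psi=\frac1Z\sum_cD_c\big(P(c)-P(c)^3\big)=\sum_cw_c\big(1-P(c)^2\big).
$$
This test function lies in $[0,1]$ and vanishes at deterministic kernels. The factor $D_c$ is multi-affine and involves only rows outside $c$. Therefore (A.5) gives
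$$
-L\Psi=3\sum_{c:\,P(c)>0}w_cP(c)^2\sum_{e\in c:\ e^-\text{ active}}\frac{1-P_e}{\pi_{e^-}P_e}.
$$
Lemma 1 gives $w_c\le\pi_{e^-}P_e$ for $e\in c$. Also, $\sum_{e\in c}(1-P_e)\le\log(1/P(c))$, and $x\log(1/x)\le1/2$ on $(0,1]$. Hence, on $\mathcal G$,
$$
-L\Psi\le\frac32\sum_cP(c)\le\frac32\log(3S/\zeta).
$$

Apply (A.15) at $\rho=\sigma\wedge\lfloor un\rfloor$. As in Step 2,
$$
\Psi(P^{(0)})\le\varepsilon(\zeta,\eta)+\frac5u+\frac32\log(3S/\zeta)\,\mathbb E\min(\theta,u).
$$
Now evaluate $\kappa,Y,Z$ at $P^{(0)}$, so that $\Psi(P^{(0)})\ge\kappa Y$. Choose $\zeta=\kappa YZ/2$, which is at most $\min(Z,1)/2$ by Lemma 1. Letting $\eta\to0$ and $u\to\infty$ gives
$$
\kappa Y\le3\log\!\Big(\frac{6S}{\kappa YZ}\Big)\,\mathbb E\theta .
$$
Since $Y\ge1/S$, the lower bound in (3.4) follows. ∎

## D Proof of Theorem 3

Let $\mathcal O$ be the set of kernels with all entries positive. It is a connected open subset of the affine hull of $\mathcal P$. On $\mathcal O$, the operator (A.4) is elliptic with smooth coefficients. Let $\xi$ be the diffusion it generates, started at $P^{(0)}$ and killed if it leaves every compact subset of $\mathcal O$.

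**Step 1 (Symmetry).** Since $Z$ is multi-affine, $\mathbb E_{\mathrm{Dir}}Z=Z(\bar P)$. Thus $\nu$ is a probability measure.

Put $\mathcal W_s^\alpha=\mathcal W_s+\sum_{e\in\mathcal E_s}(\alpha_e-\alpha_sP_e)\partial_e$. This is the Wright–Fisher generator with mutation, for which integration by parts gives
$$
\int\psi\,\mathcal W^\alpha_s\phi\,d\mathrm{Dir}=-\frac12\int\Gamma_s(\phi,\psi)\,d\mathrm{Dir},
\qquad \phi,\psi\in C_c^\infty(\mathcal O).
$$
Apply this identity with $Z^2\psi/Z_s$ in place of $\psi$. The factor $Z_s$ is constant in row $s$, and the derivative of $Z^2$ cancels the term $\Gamma_s(\log Z,\phi)$ in (A.4). We obtain
$$
-\int\psi L\phi\,d\nu=\mathcal Q(\phi,\psi):=\frac1{2Z(\bar P)}\sum_s\int\frac{Z^2}{Z_s}\Gamma_s(\phi,\psi)\,d\mathrm{Dir}.
$$

Thus $L$ is a weighted Laplacian, and we can use the following standard facts (Grigor'yan, 2006; 2009, Chapters 4 and 7). The transition semigroup $H_u$ of the killed diffusion is the self-adjoint semigroup associated with the closure of $\mathcal Q$ on $C_c^\infty(\mathcal O)$. For $u>0$, it maps $L^2(\nu)$ into continuous functions and has a kernel with $p_u(P,\cdot)\in L^2(\nu)$ for every $P\in\mathcal O$.

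**Step 2 (No killing).** Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For small $a>0$, put $\chi_a(P)=\prod_e\chi(P_e/a)$. Then $\chi_a\in C_c^\infty(\mathcal O)$, and $\chi_a\to1$ in $L^2(\nu)$ as $a\to0$. Moreover,
$$
\Gamma_s(\chi_a,\chi_a)\le\sum_{e\in\mathcal E_s}P_e(\partial_e\chi_a)^2\le\frac Ca\sum_{e\in\mathcal E_s}\mathbf 1\{P_e\le2a\}.
$$

The quantity $Z_s$ is at least the weight of one fixed spanning tree rooted at $s$. The edges of that tree lie in distinct rows, and $\mathbb E_{\mathrm{Dir}}[1/P_e]<\infty$ because $2\alpha_e>1$. Hence $\mathbb E_{\mathrm{Dir}}[1/Z_s]<\infty$. Since $Z\le S$ and $Z_s$ is independent of row $s$ under $\mathrm{Dir}$,
$$
\mathcal Q(\chi_a,\chi_a)\le C\sum_ea^{2\alpha_e-1}\longrightarrow0.
$$
The constant function $1$ therefore belongs to the domain of the closed form and has zero energy. It follows that $H_u1=1$ almost everywhere, and everywhere by continuity. So $\xi$ is never killed.

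**Step 3 (Convergence to equilibrium).** A function of zero energy has zero gradient, so it is constant on the connected set $\mathcal O$. By the spectral theorem, $H_u\phi\to\int\phi\,d\nu$ in $L^2(\nu)$. For bounded measurable $\phi$,
$$
\mathbb E\phi(\xi_{u+1})=\int p_1(P^{(0)},P)\,H_u\phi(P)\,\nu(dP)\longrightarrow\int\phi\,d\nu .
$$

**Step 4 (Convergence of the recursion).** We use the following case of Ethier and Kurtz (1986, Chapter 7, Theorem 4.1). Consider a diffusion with bounded smooth coefficients and uniformly elliptic covariance. Suppose an adapted sequence has the same starting point. Suppose also that $n$ times the conditional first and second moments of its increments converge uniformly to the drift and covariance, and that the conditional third absolute moments are uniformly $o(1/n)$. Then the sequence, observed at times $\lfloor un\rfloor$, converges in law as a process to the diffusion.

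For small $a$, the compact set $\mathcal K_a=\{P:\min_eP_e\ge a\}$ contains $P^{(0)}$ in its interior and lies in some regular region $\mathcal G$. Extend the coefficients of $L$ from a neighborhood of $\mathcal K_a$ to bounded, smooth, uniformly elliptic coefficients on the affine hull. After the recursion first leaves $\mathcal K_a$, continue it by the Euler scheme for these coefficients with step $1/n$. By Lemma 3 and (A.12), the cited theorem applies to this modified sequence.

The limiting diffusion agrees with $\xi$ until it leaves $\mathcal K_a$. By the portmanteau theorem, the limit superior of the probability that the recursion leaves $\mathcal K_a$ by generation $un$ is at most the probability that $\xi$ leaves the interior of $\mathcal K_a$ by time $u$. By Step 2, this tends to zero as $a\to0$. Hence $P^{(\lfloor un\rfloor)}$ converges in distribution to $\xi_u$. ∎

## E Proofs of Propositions

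### E.1 Proof of Proposition 1

Write $P=P^{(0)}$. In this proof, constants depend only on $Q$.

**Step 1 (Preliminaries).** Closed walks of length $j$ on contexts correspond to token sequences with period $j$, so $\operatorname{tr}P^j=\operatorname{tr}Q^j$ for all $j\ge1$. The two matrices therefore have the same nonzero eigenvalues. Hence $Z(P)=Z(Q)$ and $\sum_j|\operatorname{tr}P^j-1|\le C$.

Since $Q$ has positive entries,
$$
C^{-1}\pi_{s'}\le P^j(s,s')\le C\pi_{s'}\qquad(j\ge r). \tag{E.1}
$$
Put $\gamma=\sum_s\pi_s^2$. The Perron–Frobenius theorem gives $C^{-1}\beta^r\le\gamma\le C\beta^r$. Also, $\kappa\ge1-\max_{a,b}Q_{ab}$ and $\log S=r\log V$. By Theorem 2, it suffices to prove
$$
\frac{\sqrt\gamma}{Cr}\le Y\le Cr^2\sqrt\gamma. \tag{E.2}
$$

**Step 2 (Upper bound).** We first show that $D_B\le Cr\pi(B)$ for every nonempty $B\subseteq\mathcal S$. Put $J=\lfloor1/\pi(B)\rfloor$. If $J<r$, the claim follows from $D_B\le1$. Otherwise, a union bound over the positions of a closed walk and (E.1) give
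$$
\operatorname{tr}[(P|_{B^c})^j]\ge\operatorname{tr}P^j-Cj\pi(B)\qquad(j\ge r).
$$
Keeping the terms $r\le j\le J$ in (A.1) yields $-\log D_B\ge\log((J+1)/r)-C$, which proves the claim.

It follows that
$$
\sum_{|c|=j}w_c\le Cr\sum_{|c|=j}P(c)\sum_{s\in c}\pi_s\le Cr\sum_s\pi_sP^j(s,s).
$$
For $j\ge r$, the last sum is at most $C\gamma$ by (E.1). For $j<r$, it is at most $(\max_s\pi_s)\operatorname{tr}P^j\le C\sqrt\gamma$. Loops of length at most $\gamma^{-1/2}$ therefore contribute at most $Cr^2\sqrt\gamma$ to $Y$. Longer loops contribute at most $\sqrt\gamma$, because $\sum_c|c|w_c=1$.

**Step 3 (Lower bound).** Run the chain in stationarity and put $k=\lceil\gamma^{-1/2}\rceil$. Let $W$ count the equal pairs among its contexts at times $0,r,\dots,kr$. By (E.1), the joint law of any two, three or four of these contexts is within a constant factor of the product law. Since $\sum_s\pi_s^3\le\gamma^{3/2}$,
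$$
\mathbb EW\ge C^{-1},\qquad
\mathbb EW^2\le C\big(k^2\gamma+k^3\gamma^{3/2}+k^4\gamma^2\big)\le C'.
$$
By the second-moment inequality, $\mathbb P(W>0)$ is bounded below by a positive constant.

If no loop is erased during a block of $kr$ steps, all contexts in that block, including its starting context, are distinct. Each block therefore contains an erasure with probability bounded below. The number of erasures per step is at most one and converges almost surely to $Y$, as recalled after (3.1). Bounded convergence gives $Y\ge1/(Ckr)$, which completes (E.2). ∎

### E.2 Proof of Proposition 2

By (3.5) and $\pi_s=Z_s/Z$,
$$
\mathbb E_\nu[\pi_s(P)g(P_s)]=\frac{\mathbb E_{\mathrm{Dir}}[Z_s(P)g(P_s)]}{Z(\bar P)}.
$$
Under $\mathrm{Dir}$, the factor $Z_s$ is independent of row $s$. Being multi-affine, it has mean $Z_s(\bar P)$. This proves (3.6).

For a stationary real sample of length $m$, we have $\alpha_s=m\pi_s(P^\star)$ and $\bar P=P^\star$. Taking $g(P_s)=P_e$ proves unbiasedness. Finally, bounding the Kullback–Leibler divergence by the chi-square divergence gives
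$$
\mathbb E_{\mathrm{Dir}}\mathrm{KL}(P_s\|P_s^\star)
\le\sum_{e\in\mathcal E_s}\frac{\operatorname{Var}_{\mathrm{Dir}}(P_e)}{P_e^\star}
=\frac{|\mathcal E_s|-1}{2m\pi_s(P^\star)+1}.
$$
Multiplying by $\pi_s(P^\star)$, summing over $s$, and applying (3.6) proves the stated bound. ∎
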